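\documentclass{article}

\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Stability and Generalization under Heavy-Tailed Noise:\\ A Short Proof without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The gradient noise met in training learning models is often modeled as having only a finite $p$th moment for some $p\in(1,2]$.
Chen, Wei, Yuan, and Luo showed that a stable algorithm still has a small gap between its empirical and population gradients in this regime, for both smooth and nonsmooth nonconvex losses.
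Their proofs truncate the noise, estimate the correlations of the truncated terms, and optimize the truncation level.
We prove both theorems without these steps.
Although the gap may have infinite variance, its direction is a bounded random vector, and we carry out the second-moment computation on the direction instead.
The argument consists of one linear equation, the expansion of one square, and H\"older's inequality.
It keeps the original assumptions and improves the constants.
\end{abstract}

\section{Introduction}

A learning method seeks a parameter that performs well on new data.
Given a loss $f$ and a distribution $\mathcal D$ on a sample space $\Xi$, it aims to minimize the population risk
\[
F(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)],\qquad x\in\R^d.
\]
It has access only to a dataset $S=(\xi_1,\dots,\xi_n)$ of independent draws from $\mathcal D$, and so it works with the empirical risk
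\[
F_S(x)=\frac1n\sum_{i=1}^n f(x;\xi_i).
\]
For a nonconvex loss, optimization theory typically guarantees that the output $A(S)$ has a small empirical gradient.
Transferring this guarantee to $F$ requires a bound on the gap $\nabla F(A(S))-\nabla F_S(A(S))$.

Algorithmic stability \citep{bousquet2002,hardt2016} provides such bounds with no dependence on $d$.
If replacing one sample moves the gradient at the output by at most $\epsilon$ in root mean square, and the noise has bounded variance, then the expected norm of the gap is $O(\epsilon+n^{-1/2})$ \citep{lei2023}.
Experiments with neural networks, however, call bounded variance into question \citep{simsekli2019,zhang2020}.
\citet{chen2026} replaced it by a bound on the $p$th moment and obtained $O(\epsilon+n^{-(p-1)/p})$.
They also proved a counterpart for nonsmooth losses, which leads to guarantees for Goldstein stationarity.

Both of their proofs begin by writing the gap, up to a small error, as an average of centered but dependent terms.
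To be able to square this average, they clip the terms and center them again.
They then control the cross terms with a second independent copy of the dataset, bound the discarded tails, and minimize over the clipping threshold.

In this paper, we keep the initial reduction and replace the rest of both proofs by one short lemma.
Table~\ref{tab:comparison} lists the resulting bounds.
Our contributions are the following.
\begin{itemize}
\item We prove a first-moment inequality for dependent heavy-tailed sums (Lemma~\ref{lem:main}).
We pair the sum with its own direction and decompose the direction, leaving the noise intact.
No two noise terms are ever multiplied, so there is nothing to truncate.
The proof uses no martingale inequality, orthogonal expansion, or moment inequality for independent sums.
\item For smooth problems, the lemma gives the main theorem of \citet{chen2026} with no parameter to tune.
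The stability term drops from $4\epsilon$ to $3\epsilon$, and their constant $C_p$ is replaced by $c_p=2^{(2-p)/p}\le C_p$.
\item For nonsmooth problems, the same lemma gives their second generalization theorem in a few more lines, again with $c_p$ in place of $C_p$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Bounds on the expected norm of the gradient gap.
Here $B=(2L)^{2-p}\bigl((2L)^p/n+4\epsilon_\delta^p\bigr)^{(p-1)/p}$.
Remark~\ref{rem:constants} shows that $c_p\le C_p$.}
\label{tab:comparison}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Reference & Bound & Method\\
\midrule
Smooth, $p=2$ & \citet{lei2023} & $4\epsilon+\sigma_2n^{-1/2}$ & Cross terms\\
Smooth, $p\in(1,2]$ & \citet{chen2026} & $4\epsilon+C_p\sigma_pn^{-(p-1)/p}$ & Truncation and cross terms\\
 & Theorem~\ref{thm:smooth} & $3\epsilon+c_p\sigma_pn^{-(p-1)/p}$ & Duality\\
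\midrule
Nonsmooth, $p\in(1,2]$ & \citet{chen2026} & $2\epsilon_\delta+C_pB$ & Truncation and cross terms\\
 & Theorem~\ref{thm:nonsmooth} & $2\epsilon_\delta+c_pB$ & Duality\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} describes earlier work and the origin of our tools.
Section~\ref{sec:smooth} contains the lemma and the smooth case, Section~\ref{sec:nonsmooth} treats the nonsmooth case, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Our argument draws on the theory of stability and on the analysis of functions of independent variables.
None of the results in this section is assumed in the proofs.

\subsection{Stability-Based Generalization Bounds}

\citet{feldman2018} obtained the sharp second-moment bound for uniformly stable algorithms through a leave-one-out estimate.
\citet[Lemma~7]{bousquet2020} reduced the generalization gap to a sum of conditionally centered functions, and \citet{lei2023} applied this reduction to gradients.
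We use the same reduction, as do \citet{chen2026}.
Tail bounds for the gap in function values under finite moment conditions were given by \citet{leiq2026}.

The work closest to ours in method is that of \citet{nguyen2026b}, which extends the scalar result of \citet{nguyen2026a} to Hilbert spaces.
They bound moments of order at least two under bounded coordinate sensitivities.
They pair the sum with a test function and move two coordinate differences onto it, together with an inverse of the operator $\sum_jD_j$ defined in Section~\ref{subsec:smooth_error}.
Our proof has this duality scheme in common with theirs.
To reach high moments, they use the Hoeffding decomposition, a splitting of the test function by convex minimization, a weak-type estimate, and Marcinkiewicz interpolation.
For the first moment the test function is bounded, and we show that a linear splitting suffices even when the variance is infinite.

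Both of those papers also separate the sum into an independent part and a doubly centered remainder.
This suggests another route to the smooth bound, which would combine their second-moment estimate for the remainder with a vector form of the inequality of \citet{vonbahr1965} for the independent part.
Lemma~\ref{lem:main} needs neither ingredient.
It also allows replacement differences that are not square integrable, as the nonsmooth case requires.

\subsection{Moment Inequalities for Dependent Sums}

The operators $D_i$ and the sums $\sum_iD_iY_i$ used below are the gradient and the divergence of Malliavin calculus on product spaces \citep{decreusefond2019}.
On the Poisson space, \citet{trauthwein2022} bounded the $p$th moment of the divergence for $p\in[1,2]$ by means of an anticipative It\^o formula.
Lemma~\ref{lem:main} is an elementary first-moment relative of that estimate.
Equation~\eqref{eq:resolvent} is the resolvent equation of the Markov process that resamples one coordinate at a time.
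Solving an equation of this kind for a test function, and then bounding the differences of the solution, is familiar from the generator approach to Stein's method \citep{barbour1990}.

\section{Generalization Bound for the Smooth Case}
\label{sec:smooth}

This section recalls the assumptions of \citet{chen2026} and gives the complete proof of the smooth bound.

\subsection{The Smooth Setting}

We write $\|\cdot\|$ for the Euclidean norm.
A randomized algorithm $A$ is a measurable function of the dataset and of a seed $\omega$ that is independent of all samples.
Runs on different datasets share the seed.
The symbol $\E_A$ averages over $\omega$, while $\E$ averages over all randomness.
As in \citet{chen2026}, the losses are differentiable and $\nabla F(x)=\E_\xi[\nabla f(x;\xi)]$, where $\xi\sim\mathcal D$ is a fresh sample.

\begin{assumption}
\label{ass:moment}
For some $p\in(1,2]$ and $\sigma_p>0$, the noise satisfies
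$\E_\xi\|\nabla f(x;\xi)-\nabla F(x)\|^p\le\sigma_p^p$ at every $x\in\R^d$.
\end{assumption}

The relevant notion of stability is due to \citet{lei2023}.

\begin{definition}
\label{def:uniform}
We call $A$ \emph{$\epsilon$-uniformly gradient stable} when
\[
\E_A\|\nabla f(A(S);\xi)-\nabla f(A(\widetilde S);\xi)\|^2\le\epsilon^2
\]
for every $\xi\in\Xi$ and all datasets $S,\widetilde S$ that differ in at most one position.
\end{definition}

\subsection{Generalization Error under Uniform Stability}
\label{subsec:smooth_error}

\begin{theorem}
\label{thm:smooth}
Under Assumption~\ref{ass:moment}, every $\epsilon$-uniformly gradient stable algorithm $A$ satisfies
\[
\E\|\nabla F(A(S))-\nabla F_S(A(S))\|\le3\epsilon+c_p\sigma_pn^{-\frac{p-1}{p}},
\qquad\text{where } c_p=2^{\frac{2-p}{p}}.
\]
\end{theorem}

Let $S'=(\xi_1',\dots,\xi_n')$ be an independent copy of $S$.
The random vectors below are functions of $(S,S',\omega)$.
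Let $\E_i$ integrate over $\xi_i$ alone, and put $D_iU=U-\E_iU$.
By Fubini's theorem these operators commute, and
\begin{equation}
\label{eq:rules}
D_i^2=D_i,\qquad D_i\E_i=0,\qquad \E\langle D_iU,V\rangle=\E\langle U,D_iV\rangle
\end{equation}
for bounded $U$ and integrable $V$.
We write $\|U\|_\infty$ for the essential supremum of $\|U\|$, and note that $\|\E_iU\|_\infty\le\|U\|_\infty$.
Sums over $i\ne j$ run over ordered pairs.

Theorem~\ref{thm:smooth} needs only the case $t=1$, $r=2$ of the next lemma.
The general case has the same proof and is used in Section~\ref{sec:nonsmooth}.

\begin{lemma}
\label{lem:main}
Let $p,r\in(1,2]$ and $t\ge1$.
Let $Y_i\in L^p$ and $Z_{ij}\in L^r$ be random vectors such that $D_jD_iY_i=D_jD_iZ_{ij}$ for all $i\ne j$ in $\{1,\dots,n\}$.
Then
\[
\E\Bigl\|\sum_iD_iY_i\Bigr\|
\le c_p\,t^{\frac{p-1}{p}}\Bigl(\sum_i\E\|Y_i\|^p\Bigr)^{\frac1p}
+\Bigl(\frac4t\Bigr)^{\frac{2-r}{r}}\Bigl(\sum_{i\ne j}\E\|Z_{ij}\|^r\Bigr)^{\frac1r}.
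\]
\end{lemma}

\begin{proof}
Put $W=\sum_iD_iY_i$ and $u=W/\|W\|$, with $u=0$ where $W=0$.

\medskip
\noindent\textbf{Step 1: Decompose the direction $u$.}
The map $v\mapsto(u+\sum_j\E_jv)/(n+t)$ is a contraction of $L^\infty$ with ratio $n/(n+t)$.
Its fixed point $v$ satisfies
\begin{equation}
\label{eq:resolvent}
u=tv+\sum_jD_jv.
\end{equation}
Insert this into $\E\|W\|=\sum_i\E\langle u,D_iY_i\rangle$.
For $j\ne i$, the hypothesis gives $\E\langle D_jv,D_iY_i\rangle=\E\langle v,D_jD_iZ_{ij}\rangle$.
Hence, by \eqref{eq:rules},
\begin{equation}
\label{eq:duality}
\E\|W\|=\sum_i\E\langle a_i,Y_i\rangle+\sum_{i\ne j}\E\langle b_{ij},Z_{ij}\rangle,
\qquad a_i=(t+1)D_iv,\quad b_{ij}=D_iD_jv.
\end{equation}

\noindent\textbf{Step 2: Bound the coefficients $a_i$ and $b_{ij}$.}
Applying $D_i$ to the fixed-point equation gives $(n+t)D_iv=D_iu+\sum_{j\ne i}\E_jD_iv$.
Thus $(n+t)\|D_iv\|_\infty\le2+(n-1)\|D_iv\|_\infty$, and so
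\begin{equation}
\label{eq:sup}
\|a_i\|_\infty\le2,\qquad\|b_{ij}\|_\infty\le2\|D_iv\|_\infty\le\frac4t.
\end{equation}
Next, let $h=\sum_jD_jv$.
By \eqref{eq:rules}, we have $\E\langle v,h\rangle=\sum_i\E\|D_iv\|^2\ge0$ and $\E\|h\|^2=\sum_{i,j}\E\|D_iD_jv\|^2$.
Squaring \eqref{eq:resolvent} gives $1\ge\E\|tv+h\|^2\ge\max\{4t\,\E\langle v,h\rangle,\ \E\|h\|^2\}$, and therefore
\begin{equation}
\label{eq:energy}
\sum_i\E\|a_i\|^2\le\frac{(t+1)^2}{4t}\le t,\qquad\sum_{i\ne j}\E\|b_{ij}\|^2\le1.
\end{equation}

\noindent\textbf{Step 3: Apply H\"older's inequality.}
The conjugate exponents $p'=p/(p-1)$ and $r'=r/(r-1)$ are at least $2$.
So \eqref{eq:sup} and \eqref{eq:energy} imply
\[
\Bigl(\sum_i\E\|a_i\|^{p'}\Bigr)^{\frac1{p'}}\le\bigl(2^{p'-2}\,t\bigr)^{\frac1{p'}}=c_p\,t^{\frac{p-1}{p}},
\qquad
\Bigl(\sum_{i\ne j}\E\|b_{ij}\|^{r'}\Bigr)^{\frac1{r'}}\le\Bigl(\frac4t\Bigr)^{\frac{r'-2}{r'}}=\Bigl(\frac4t\Bigr)^{\frac{2-r}{r}}.
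\]
H\"older's inequality for each of the two sums in \eqref{eq:duality} now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $S^{(i)}$ be $S$ with $\xi_i$ replaced by $\xi_i'$.
For $j\ne i$, let $S^{(i,j)}$ be $S^{(i)}$ with $\xi_j$ replaced by $\xi_j'$.
Set
\[
Y_i=\nabla f(A(S^{(i)});\xi_i)-\nabla F(A(S^{(i)})),
\qquad
Z_{ij}=\nabla f(A(S^{(i)});\xi_i)-\nabla f(A(S^{(i,j)});\xi_i).
\]
Neither of these datasets involves $\xi_i$.
In particular, $D_iY_i=Y_i$ and $\E\|Y_i\|^p\le\sigma_p^p$, while stability gives $\E\|Z_{ij}\|^2\le\epsilon^2$.
The vector
\begin{equation}
\label{eq:free}
D_iY_i-D_iZ_{ij}=\nabla f(A(S^{(i,j)});\xi_i)-\nabla F(A(S^{(i,j)}))
\end{equation}
does not involve $\xi_j$, so $D_j$ sends it to zero.
Lemma~\ref{lem:main} with $t=1$ and $r=2$ therefore yields
\[
\frac1n\E\Bigl\|\sum_iD_iY_i\Bigr\|\le c_p\sigma_pn^{-\frac{p-1}{p}}+\epsilon.
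\]
Finally, we have the identity
\begin{equation}
\label{eq:replace}
\begin{split}
\nabla F_S(A(S))-\nabla F(A(S))=\frac1n\sum_iD_iY_i
&+\frac1n\sum_i\bigl[\nabla f(A(S);\xi_i)-\nabla f(A(S^{(i)});\xi_i)\bigr]\\
&-\frac1n\sum_i\E_\xi\bigl[\nabla f(A(S);\xi)-\nabla f(A(S^{(i)});\xi)\bigr].
\end{split}
\end{equation}
By Definition~\ref{def:uniform}, applied with the samples held fixed, each of the last two averages has expected norm at most $\epsilon$.
\end{proof}

\begin{remark}
\label{rem:constants}
The bound of \citet{chen2026} is $4\epsilon+C_p\sigma_pn^{-(p-1)/p}$, with $C_2=1=c_2$.
For $p<2$, put $\theta=(2-p)/p\in(0,1)$.
Their constant is then
\[
C_p=\frac{p}{2(p-1)}\Bigl(\frac{4(p-1)}{2-p}\Bigr)^{\frac{2-p}{p}}
=\frac{2^\theta}{\theta^\theta(1-\theta)^{1-\theta}}>2^\theta=c_p.
\]
Thus Theorem~\ref{thm:smooth} implies their theorem for every $n\ge1$ and $p\in(1,2]$.
It can be used in place of that theorem in their analyses of clipped and normalized SGD, whose algorithm-specific parts we do not repeat.
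\end{remark}

\section{Generalization Bound for the Nonsmooth Case}
\label{sec:nonsmooth}

We turn to Lipschitz losses.
Here stability is also measured by a $p$th moment, so we use Lemma~\ref{lem:main} with $r=p$.

\subsection{The Nonsmooth Setting}

The assumption and the definition in this subsection are those of \citet{chen2026}.

\begin{assumption}
\label{ass:lipschitz}
Each loss $f(\cdot;\xi)$ has a Lipschitz constant $L(\xi)$, and $\E_\xi[L(\xi)^p]\le L^p$ for some $p\in(1,2]$ and $L>0$.
\end{assumption}

Fix $\delta>0$.
For a Lipschitz function $g$, let $g_\delta(x)$ be the average of $g$ over the ball of radius $\delta$ centered at $x$.
The function $f_\delta(\cdot;\xi)$ is differentiable and $L(\xi)$-Lipschitz.
Hence $\|\nabla f_\delta(x;\xi)\|\le L(\xi)$, and dominated convergence gives $\nabla F_\delta(x)=\E_\xi[\nabla f_\delta(x;\xi)]$.

\begin{definition}
\label{def:average}
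We call $A$ \emph{$\epsilon_\delta$-on-average gradient stable} when
\begin{align}
\frac1n\sum_i\E\|\nabla f_\delta(A(S);\xi)-\nabla f_\delta(A(S^{(i)});\xi)\|^p&\le\epsilon_\delta^p,\label{eq:fresh}\\
\frac1n\sum_i\E\|\nabla f_\delta(A(S);\xi_i)-\nabla f_\delta(A(S^{(i)});\xi_i)\|&\le\epsilon_\delta,\label{eq:own}
\end{align}
where $\xi\sim\mathcal D$ is independent of $(S,S',\omega)$.
\end{definition}

\subsection{Generalization Error under On-Average Stability}

\begin{theorem}
\label{thm:nonsmooth}
Under Assumption~\ref{ass:lipschitz}, every $\epsilon_\delta$-on-average gradient stable algorithm $A$ satisfies
\[
\E\|\nabla F_\delta(A(S))-\nabla(F_S)_\delta(A(S))\|
\le2\epsilon_\delta+c_p(2L)^{2-p}\Bigl(\frac{(2L)^p}{n}+4\epsilon_\delta^p\Bigr)^{\frac{p-1}{p}}.
\]
\end{theorem}

\begin{proof}
Set $Y_i=\nabla f_\delta(A(S^{(i)});\xi_i)$ and $Z_{ij}=Y_i-\nabla f_\delta(A(S^{(i,j)});\xi_i)$.
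Then $D_iY_i=Y_i-\nabla F_\delta(A(S^{(i)}))$, so the identities \eqref{eq:free} and \eqref{eq:replace} hold for the loss $f_\delta$.
By \eqref{eq:own} and \eqref{eq:fresh}, the last two averages in \eqref{eq:replace} contribute at most $2\epsilon_\delta$ in total.

It remains to bound the first average.
Assumption~\ref{ass:lipschitz} gives $\E\|Y_i\|^p\le L^p$.
For $i\ne j$, the tuple $(S^{(i)},S^{(i,j)},\xi_i,\omega)$ has the same law as $(S,S^{(j)},\xi,\omega)$, so \eqref{eq:fresh} gives $\sum_{i\ne j}\E\|Z_{ij}\|^p\le n^2\epsilon_\delta^p$.
Let
\[
s=\frac1n+4\Bigl(\frac{\epsilon_\delta}{2L}\Bigr)^p,
\qquad\text{so that}\qquad ns\ge1\quad\text{and}\quad\epsilon_\delta\le2L\Bigl(\frac s4\Bigr)^{\frac1p}.
\]
Lemma~\ref{lem:main} with $t=ns$ and $r=p$ yields
\[
\frac1n\E\Bigl\|\sum_iD_iY_i\Bigr\|
\le c_pLs^{\frac{p-1}{p}}+\Bigl(\frac4s\Bigr)^{\frac{2-p}{p}}\epsilon_\delta
\le c_pLs^{\frac{p-1}{p}}+2L\Bigl(\frac s4\Bigr)^{\frac{p-1}{p}}
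=2c_pLs^{\frac{p-1}{p}}.
\]
By the definition of $s$, the right-hand side equals the second term of the claimed bound.
\end{proof}

\begin{remark}
The nonsmooth theorem of \citet{chen2026} is the same inequality with $C_p$ in place of $c_p$, so it follows by Remark~\ref{rem:constants}.
Their passage to stationarity is unchanged.
The Goldstein subdifferential $\partial_\delta F(x)$ is the convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $x$, and it contains $\nabla F_\delta(x)$ whenever $F$ is Lipschitz \citep[Theorem~3.1]{lin2022}.
Consequently, $\E[\operatorname{dist}(0,\partial_\delta F(A(S)))]$ is at most $\E\|\nabla(F_S)_\delta(A(S))\|$ plus the bound of Theorem~\ref{thm:nonsmooth}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We derived both generalization theorems of \citet{chen2026}, with improved constants, from one elementary lemma.
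The lemma expands a square only for the bounded direction of the sum.
The noise and the stability differences each enter it through one application of H\"older's inequality, so infinite variance needs no separate treatment.
Our argument gives bounds in expectation, and it is natural to ask whether other bounded test functions lead to equally short proofs of tail bounds.

\end{document}
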